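# Shapley Cost Sharing Is an Optimal Stable Uniform Protocol for Every Symmetric Class of Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cost sharing game, the cost of each resource is a non-decreasing function of the set of its users, and a protocol splits this cost among them. The Shapley protocol is known to give the most efficient equilibria for a few particular families of cost functions. We show that this is a general phenomenon. We consider uniform, budget-balanced protocols with non-negative shares and any class of cost functions that is closed under renaming and adding players. The worst case is taken over all strategy spaces and all numbers of players.

No protocol that is *stable*, i.e., guarantees a pure Nash equilibrium, has a smaller price of stability or price of anarchy than the Shapley protocol. No other stable protocol is optimal for all such classes. For classes of anonymous costs and for classes of submodular costs, the Shapley protocol is optimal even among protocols that are not stable. In general, stability has a cost, which for the price of stability is exactly quadratic in the worst case. If some protocol has price of stability $\mu$ with respect to mixed equilibria, then the Shapley protocol has price of stability at most $16\mu^2$. Conversely, there are classes on which proportional sharing has price of anarchy $O(\mu)$, while every stable protocol has price of stability $\Omega(\mu^2)$.

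## 1 Introduction

When selfish users share links, machines or facilities, the rule that divides the cost of these resources determines which allocations are equilibria. The designer of such a rule often has only local information. She knows the cost function of a resource and its current users, but not the rest of the system. Rules of this kind are called *uniform* protocols. Following Chen, Roughgarden and Valiant [4], one usually requires that a protocol recover the cost exactly and guarantee a pure Nash equilibrium. One then asks for the protocol with the most efficient equilibria.

Klimm and Schmand [15] studied this question for costs that depend on the *set* of users. For submodular, supermodular and arbitrary non-decreasing costs, they bounded the price of stability of the Shapley protocol in $n$-player games by $H_n$, $n$ and $nH_n$, where $H_n$ is the $n$-th harmonic number. No stable uniform protocol does better, up to a constant factor in the last case. Gkatzelis, Kollias and Roughgarden [11] reached the same verdict for the price of anarchy with weighted players and polynomial costs. Klimm and Schmand view these results as steps towards justifying the Shapley value by its efficiency rather than by axioms.

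Each of these results treats one family of cost functions, and two questions remain. First, a designer usually knows much more about her costs than that they are, say, supermodular. Can she exploit this knowledge with a different protocol? Second, stability alone forces a protocol to be a weighted variant of the Shapley protocol [12]. How much of the apparent optimality of the Shapley value is due to this requirement? We answer both questions.

**Our Results.** We call a class of non-decreasing cost functions *symmetric* if it is closed under renaming and adding players. The functions themselves need not be anonymous. All protocols are uniform and budget-balanced and have non-negative shares. They may be tailored to the class and may discriminate between players. The price of stability (PoS) refers to the best mixed equilibrium, and the price of anarchy (PoA) to the worst pure equilibrium. Both are suprema over all strategy spaces and all numbers of players. Table 1 compares the Shapley protocol $\phi$ with a competitor $\psi$.

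*Table 1: The Shapley protocol on an arbitrary symmetric class.*

| Costs in the class | Competitor $\psi$ | Price of stability | Price of anarchy |
|---|---|---|---|
| arbitrary | stable | $\phi$ is optimal (Thm. 9) | $\phi$ is optimal (Thm. 9) |
| anonymous | arbitrary | $\phi$ is optimal (Thm. 11) | $\phi$ is optimal (Thm. 11) |
| submodular | arbitrary | $\phi$ is optimal (Thm. 13) | $\phi$ is optimal (Thm. 13) |
| arbitrary | arbitrary | $\mathrm{PoS}(\phi)\le 16\,\mathrm{PoS}(\psi)^2$, tight up to the constant (Thms. 14, 15) | no bound (Prop. 16) |

Among stable protocols, the first row characterizes the Shapley protocol (Proposition 10). The other rows show that non-anonymous costs differ in kind from anonymous ones, although the two give the same bounds in the families of [15]. With anonymous costs, insisting on pure equilibria is free. With set-dependent costs, it can square the price of stability.

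Our main tool is Theorem 7. It turns a bad example for a symmetrized version of an arbitrary protocol into a game in which *all* mixed equilibria of the protocol itself are bad. This game need not have a potential function.

Our instances have very many players, so they do not replace the bounds of [15] for fixed $n$. For the price of anarchy, the first row of the table is in fact false when $n$ is fixed (Proposition 16).

**Related Work.** Optimal protocols were studied for constant costs in networks [4] and for singleton and matroid strategy spaces [23]. Restricting the strategy spaces can change the answer: in undirected networks, ordered protocols have a smaller price of anarchy than equal sharing [4]. Gopalakrishnan, Marden and Wierman [12] characterized the stable protocols for every set of cost functions, and we use their theorem.

Gairing, Kollias and Kotsialou [10] gave tight bounds on the price of anarchy of a given sharing method in weighted games. In such games with polynomial costs, proportional sharing is not stable but has a smaller price of anarchy than the Shapley protocol [11, 16]. A player there has the same weight on all resources, so our results neither imply nor follow from [10, 11]. Phillips and Marden [20] showed that the Shapley protocol minimizes the price of anarchy for anonymous concave costs. The upper bounds in Theorem 13 use the arguments of [15, 22]; what is new there is the lower bound for every class and every protocol.

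The price of anarchy of a fixed protocol is commonly described by smoothness or by a linear program [1, 3, 21], and Lemma 5 is of this type. The condition in Lemma 4 interpolates between the two inequalities that Christodoulou and Gairing [5] combine for the price of stability.

The proof of Theorem 7 borrows three ideas. Ramsey's theorem makes local rules order-invariant, as in Naor and Stockmeyer [18]; Christodoulou and Sgouritsa [7] applied Ramsey theory to cost sharing in a different way. Averaging over a random scale is known from prediction problems [8, 9]. The layered construction and the shift argument adapt spatial coupling from coding theory [17], in particular the proof of Yedla, Jian, Nguyen and Pfister [24]. Their argument needs monotone profiles, which we avoid by weighting the layers.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. A *cost function* on $[n]$ is a non-decreasing map $C:2^{[n]}\to\mathbb R_{\ge0}$ with $C(\emptyset)=0$. It is *anonymous* if $C(S)$ depends only on $|S|$. It is *submodular* if $C(S+i)-C(S)\ge C(T+i)-C(T)$ whenever $S\subseteq T$ and $i\notin T$.

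**Definition 1.** A *symmetric class* $\mathcal C$ consists of a set $\mathcal C_n$ of cost functions on $[n]$ for each $n$, with the following property. For every $C\in\mathcal C_k$ and every injection $\sigma:[k]\to[n]$, there is a *copy* $C^\sigma\in\mathcal C_n$ with $C^\sigma(\sigma(S))=C(S)$ for all $S\subseteq[k]$. We assume that $\mathcal C$ contains a non-zero function.

Examples are the submodular, supermodular, subadditive and coverage functions. For a fixed set of functions $f$, further examples are the costs $f(|S|)$ and the costs $f(\sum_{i\in S}w_i)$ with resource-dependent scalar or vector demands $w_i$. A single function $C$ *generates* the symmetric class of all functions $S\mapsto C(\sigma^{-1}(S))$.

A *protocol* $\psi$ for $\mathcal C$ specifies shares $\psi_i(C,S)\ge0$ for all $n$, $C\in\mathcal C_n$ and $i\in S\subseteq[n]$, such that $\sum_{i\in S}\psi_i(C,S)=C(S)$. Uniformity and budget-balance are thus part of the definition.

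A *game* has players $[n]$ and a finite set $R$ of resources with cost functions $C^r\in\mathcal C_n$. Each player has a non-empty set of strategies, which are subsets of $R$. For a strategy vector $P$, let $P^r=\{i:r\in P_i\}$. Player $i$ pays $C_i(P)=\sum_{r\in P_i}\psi_i(C^r,P^r)$. The social cost is $C(P)=\sum_rC^r(P^r)$, and $\hat P$ denotes a strategy vector that minimizes it. The protocol is *stable* if every game over $\mathcal C$ has a pure Nash equilibrium.

We let $\mathrm{PoS}(\psi,\mathcal C)$ be the supremum, over all games, of the expected social cost of a best mixed Nash equilibrium divided by $C(\hat P)$. We let $\mathrm{PoA}(\psi,\mathcal C)$ be the supremum of $C(P)/C(\hat P)$ over all games and their pure Nash equilibria $P$. Here $0/0=1$, and $x/0=\infty$ for $x>0$. These choices of equilibria favor the competitors of the Shapley protocol. For the Shapley protocol itself they make no difference (Theorem 9).

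The *dividends* of $C$ are $d_C(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}C(U)$. The *Shapley protocol* and its potential [13] are given by
$$
\phi_i(C,S)=\sum_{T\subseteq S:\,i\in T}\frac{d_C(T)}{|T|},\qquad \Phi_C(S)=\sum_{\emptyset\ne T\subseteq S}\frac{d_C(T)}{|T|}.
$$
Equivalently, $\phi_i(C,S)$ is the expected marginal cost of $i$ in a uniformly random order of $S$. We have
$$
\phi_i(C,S)=\Phi_C(S)-\Phi_C(S-i). \tag{1}
$$
Hence $\Phi(P)=\sum_r\Phi_{C^r}(P^r)$ is an exact potential, and $\phi$ is stable [15, 16].

The following is the budget-balanced case of [12, Theorem 1].

**Proposition 2 (Gopalakrishnan, Marden and Wierman).** *Let $\psi$ be a stable protocol for $\mathcal C$, and let $n\ge2$. There are weights $\lambda_1,\dots,\lambda_n>0$ and an ordered partition of $[n]$ such that, for all $C\in\mathcal C_n$,*
$$
\psi_i(C,S)=\sum_{T\subseteq S:\,i\in T}q_i(T)\,d_C(T).
$$
*Here $\overline T$ is the intersection of $T$ with the first block that meets $T$, and $q_i(T)$ equals $\lambda_i/\sum_{j\in\overline T}\lambda_j$ for $i\in\overline T$ and $0$ otherwise.*

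This result does not assume non-negative shares, and the shares it describes are averages of marginal costs [14]. Non-negativity is therefore no restriction for stable protocols.

We next introduce a description of two strategy vectors that forgets which player is which. The elements of $[k]$ are now called *roles*. Let $\mathcal D\subseteq\mathcal C_k$ be finite. A *table* $\theta$ on $\mathcal D$ consists of numbers $\theta_j(C,S)\ge0$ for $C\in\mathcal D$ and $j\in S\subseteq[k]$, with $\sum_{j\in S}\theta_j(C,S)=C(S)$.

**Definition 3.** A *pattern* is a triple $(C,X,Y)$ with $C\in\mathcal D$ and $X,Y\subseteq[k]$. A *mixture* over $\mathcal D$ gives each pattern $\tau$ a weight $m_\tau\ge0$. Its two costs are
$$
c_0=\sum_{\tau=(C,X,Y)} m_\tau C(X),\qquad c_1=\sum_{\tau=(C,X,Y)} m_\tau C(Y).
$$

One should think of $X$ as the users of a resource in an equilibrium and of $Y$ as its users in an optimum. For a pattern, let $s_j=\mathbf 1[j\in Y]-\mathbf 1[j\in X]$. For $t\in[0,1]$, let $Z_t$ be the random set in which each role independently follows $Y$ with probability $t$ and follows $X$ otherwise. Thus $Z_0=X$ and $Z_1=Y$. For a mixture and a table $\theta$, define the polynomials
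$$
g_\theta(t)=\sum_{\tau=(C,X,Y)} m_\tau\sum_{j=1}^k s_j\,\mathbb E\,\theta_j(C,Z_t+j),\qquad F_\theta(t)=\int_0^tg_\theta(s)\,ds .
$$
By (1), the derivative of $\mathbb E\,\Phi_C(Z_t)$ is $\sum_js_j\,\mathbb E\,\phi_j(C,Z_t+j)$. Therefore
$$
F_\phi(t)=\sum_{\tau=(C,X,Y)} m_\tau\big(\mathbb E\,\Phi_C(Z_t)-\Phi_C(X)\big). \tag{2}
$$

## 3 The Efficiency of Shapley Cost Sharing on a Class

We bound the inefficiency of the Shapley protocol by the two quantities
$$
\alpha(\mathcal C)=\sup\Big\{\frac{c_0}{c_1}:F_\phi\ge0\text{ on }[0,1]\Big\},\qquad \beta(\mathcal C)=\sup\Big\{\frac{c_0}{c_1}:g_\phi(0)\ge0\Big\}.
$$
The suprema range over all $k$, all finite $\mathcal D\subseteq\mathcal C_k$ and all mixtures over $\mathcal D$ with $c_0>0$. Patterns with $X=Y$ show that both are at least $1$, so we may ignore equilibria of cost zero.

**Lemma 4.** *Every Shapley game over $\mathcal C$ has a pure Nash equilibrium $P$ with $C(P)/C(\hat P)\le\alpha(\mathcal C)$.*

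*Proof.* Let $P$ minimize $\Phi$. For each resource $r$, add weight $1$ to the pattern $(C^r,P^r,\hat P^r)$. Then $c_0=C(P)$ and $c_1=C(\hat P)$. Let $Q$ arise from $P$ by moving each player $i$ to $\hat P_i$ independently with probability $t$. By (2), $F_\phi(t)=\mathbb E\,\Phi(Q)-\Phi(P)\ge0$. ∎

Recall that a *coarse correlated equilibrium* is a distribution over strategy vectors under which no player gains in expectation by committing to a fixed strategy. Mixed Nash equilibria are a special case.

**Lemma 5.** *Every coarse correlated equilibrium of a Shapley game over $\mathcal C$ satisfies $\mathbb E\,C(P)/C(\hat P)\le\beta(\mathcal C)$.*

*Proof.* For each $P$ and $r$, add the probability of $P$ to the weight of $(C^r,P^r,\hat P^r)$. Then $c_0=\mathbb E\,C(P)$ and $c_1=C(\hat P)$. Moreover, $g_\phi(0)=\sum_i\mathbb E[C_i(\hat P_i,P_{-i})-C_i(P)]\ge0$. ∎

## 4 Lower Bounds for General Uniform Protocols

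In this section, $\psi$ is an arbitrary protocol for a symmetric class $\mathcal C$, and $\mathcal D\subseteq\mathcal C_k$ is finite. We prove converses of Lemmas 4 and 5 for $\psi$.

### 4.1 Symmetrization

An injection $\sigma:[k]\to[n]$ has *order type* $\pi$ if $\pi$ is the permutation of $[k]$ with $\pi(i)<\pi(j)\Leftrightarrow\sigma(i)<\sigma(j)$. We first find many players whom $\psi$ distinguishes only by their relative order, up to a small error.

**Lemma 6.** *There are tables $\theta^\pi$ on $\mathcal D$, one for each permutation $\pi$ of $[k]$, and a choice of copies with the following property. For all $\eta>0$ and $M\ge k$, there are $n$ and a set $V\subseteq[n]$ of $M$ players such that*
$$
\big|\psi_{\sigma(j)}(C^\sigma,\sigma(S))-\theta^\pi_j(C,S)\big|\le\eta \tag{3}
$$
*for all $C\in\mathcal D$, all $j\in S\subseteq[k]$ and all injections $\sigma:[k]\to V$, where $\pi$ is the order type of $\sigma$.*

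*If $\psi$ is stable, or if all functions in $\mathcal C$ are anonymous, the tables can be chosen so that their average $\theta=\frac1{k!}\sum_\pi\theta^\pi$ equals $\phi$ on $\mathcal D$.*

We call $\theta$ a *symmetrization* of $\psi$ on $\mathcal D$.

*Proof.* Fix a copy $C^\sigma$ for every $C\in\mathcal D$, every $n$ and every $\sigma$. In an anonymous class, a copy for one injection into $[n]$ is a copy for all of them, and we use the same one throughout.

For a $k$-set $K\subseteq[n]$ and a permutation $\pi$, let $\sigma$ be the bijection $[k]\to K$ of order type $\pi$. The numbers $\psi_{\sigma(j)}(C^\sigma,\sigma(S))$ form a table $\theta^{K,\pi}$. The tuples $(\theta^{K,\pi})_\pi$ lie in a compact set that does not depend on $n$.

For each $M\ge\max\{k,2\}$, partition this compact set into finitely many cells of diameter at most $1/M$ in the maximum norm. Color each $K$ by the cell of its tuple. By Ramsey's theorem, for large $n$ there is an $M$-set all of whose $k$-subsets have the same color. Pick the tuple of one of these subsets. As $M\to\infty$, a subsequence of the picked tuples converges. Its limit $(\theta^\pi)_\pi$ satisfies (3), because we may pass to subsets of the monochromatic sets.

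For the second claim, it suffices to show that the average of $\theta^{K,\pi}$ over $\pi$ is $\phi$ for every $K$. This is an average over all bijections $\sigma:[k]\to K$.

Let $\psi$ be stable. Since $d_{C^\sigma}(\sigma(T))=d_C(T)$, Proposition 2 gives
$$
\psi_{\sigma(j)}(C^\sigma,\sigma(S))=\sum_{T\subseteq S:\,j\in T}q_{\sigma(j)}(\sigma(T))\,d_C(T).
$$
Composing $\sigma$ with a transposition of two roles in $T$ shows that the average of $q_{\sigma(j)}(\sigma(T))$ is the same for all $j\in T$. These averages sum to $1$, so each is $1/|T|$.

Let $\mathcal C$ be anonymous. Composing $\sigma$ with a transposition of two roles in $S$ changes neither $C^\sigma$ nor $\sigma(S)$. All roles in $S$ therefore have the same average share, which is $C(S)/|S|=\phi_j(C,S)$. ∎

The two lower bounds below have two steps in common.

*Strict mixtures.* Consider a mixture with $c_0>0$. By budget-balance, there are $C$, $X$ and $j\in X$ with $\theta_j(C,X)>0$. For the pattern $(C,X-j,X)$, the function $g_\theta$ is a positive constant. Adding this pattern with a small weight makes $c_1$ positive. It also turns $g_\theta(0)\ge0$ into $g_\theta(0)>0$, and it turns $F_\theta\ge0$ into $F_\theta(t)\ge\delta t$ for some $\delta>0$.

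Each pattern's function $g_\theta$ is bounded on $[0,1]$. The strict conditions therefore survive, with a smaller $\delta$, when we perturb the weights slightly to make them rational. Finally, we scale the weights to sum to $1$. The new ratio $c_0/c_1$ can be made arbitrarily close to the old one, or arbitrarily large if the old one was infinite.

*Games from random experiments.* We take the players $V$ of Lemma 6. Every other player has the empty set as her only strategy. A player in $V$ has a *first* and a *second* strategy, which may coincide. If she is *pinned*, only the first is available.

The resources are described by a finite random experiment with rational probabilities that returns a pattern $(C,X,Y)$ and an injection $\sigma:[k]\to V$. For each outcome, we create a number of resources proportional to its probability. Each has cost function $C^\sigma$. It belongs to the first strategy of player $\sigma(j)$ if $j\in X$, to her second strategy if $j\in Y$, and to no other strategy. In the analysis we divide all costs by the number of resources, so that sums over resources become expectations.

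### 4.2 Price of Stability

**Theorem 7.** *Let $\theta$ be a symmetrization of $\psi$ on $\mathcal D$. If a mixture over $\mathcal D$ has $c_0>0$ and $F_\theta\ge0$ on $[0,1]$, then $\mathrm{PoS}(\psi,\mathcal C)\ge c_0/c_1$.*

There are two obstacles. The behavior of a player may be correlated with her rank in $V$, so that the tables $\theta^\pi$ do not average out. Also, $F_\theta$ may have stationary points away from $0$, which could give rise to good equilibria. We give each player two coordinates, one for each obstacle.

*Proof.* We may assume that the mixture is a rational probability distribution with $c_1>0$ and $F(t)\ge\delta t$, where we write $F=F_\theta$ and $g=g_\theta$. Constants in $O(\cdot)$ depend only on $\mathcal D$, the mixture and the tables. Let $u\ge2$ be an integer, and set
$$
w=u^2,\qquad L=u^3,\qquad W=L(L+1)/2,\qquad D=w^4,\qquad \eta=w^{-2}.
$$

**The game.** Apply Lemma 6 with $M=k^D(L+w)$. Identify $V$, in increasing order, with the pairs $(b,a)$ in lexicographic order. Here $b\in[k]^D$ is a *word* and $a\in\{0,\dots,L+w-1\}$ is a *layer*. The players in layers $0,\dots,w-1$ are pinned. The experiment draws

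- a pattern $(C,X,Y)$ from the mixture;
- a layer $a\in[L]$ with probability $(L+1-a)/W$;
- a uniform length $h\in\{0,\dots,D-1\}$ and a uniform prefix $v\in[k]^h$;
- a uniform permutation $\pi$ of $[k]$;
- for each role $j$, a uniform suffix $z_j\in[k]^{D-h-1}$ and a uniform offset $\xi_j\in\{0,\dots,w-1\}$.

Given $h$, all these choices are independent. Role $j$ is assigned to the player
$$
\sigma(j)=\big(v\,\pi(j)\,z_j,\ a+\xi_j\big).
$$
The $k$ words first differ in their $(h+1)$-st letter. Hence $\sigma$ is injective and has order type $\pi$.

**The equilibrium inequality.** Fix any mixed Nash equilibrium. Let $x_p$ be the probability that player $p$ uses her second strategy. For a prefix $v$ and $0\le a\le L$, let $y_a(v)$ be the average of $x_{(b,a+\xi)}$ over all words $b$ that begin with $v$ and all $0\le\xi<w$. Then
$$
y_0(v)=0\qquad\text{and}\qquad|y_{a-1}(v)-y_a(v)|\le1/w. \tag{4}
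$$

We let each player imitate her neighbor one layer below. For $p=(b,a)$ with $a\ge1$, put $x'_p=x_{(b,a-1)}$. This deviation is feasible, since $x'_p=x_p=0$ for pinned players. Players in layer $0$ use no resources.

No player gains from her unilateral deviation. Summing this over all players gives
$$
0\le\mathbb E\sum_{j=1}^ks_j\,\big(x'_{\sigma(j)}-x_{\sigma(j)}\big)\,\psi_{\sigma(j)}\big(C^\sigma,\sigma(Z+j)\big). \tag{5}
$$
The expectation is over the experiment and the equilibrium play, and $Z$ is the set of roles whose players use the resource. By (3), we may replace the share in (5) by $\theta_j^\pi(C,Z+j)$, with a total error of at most $k\eta$.

**Averaging out the order.** Condition on the pattern and on $a,h,v,\pi$. The pairs $(z_j,\xi_j)$ are independent, and distinct players randomize independently. Hence the players in the roles $l\in[k]$ use their second strategies independently, with probabilities $t_l=y_a(v\pi(l))$. Moreover, $Z+j$ is independent of $\sigma(j)$. The conditional expectation of the $j$-th term is therefore
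$$
s_j\,\big(y_{a-1}(v\pi(j))-y_a(v\pi(j))\big)\,Q^\pi_j(t_1,\dots,t_k), \tag{6}
$$
where $Q_j^\pi$ is the expectation of $\theta_j^\pi(C,Z+j)$ as a function of these probabilities. This function is multilinear and takes values in $[0,C([k])]$ on the unit cube, so it is $O(1)$-Lipschitz there. On the diagonal, $Q_j^\pi(t,\dots,t)=\mathbb E\,\theta_j^\pi(C,Z_t+j)$.

Now fix $a$ and reveal a uniform word $b$ letter by letter. The values $y_a(b_1\dots b_h)$, for $0\le h\le D$, form a martingale in $[0,1]$. Its $D$ squared increments have total expectation at most $1$. Since $h$ is uniform and $\pi(j)$ is a uniform letter, the Cauchy–Schwarz inequality gives
$$
\mathbb E\,\big|y_a(v\pi(j))-y_a(v)\big|\le D^{-1/2}=w^{-2}.
$$
The same holds for $a-1$. We may thus replace every prefix $v\pi(l)$ in (6) by $v$, with an expected error of $O(w^{-2})$.

After this replacement, $\pi$ occurs only in the table $\theta^\pi$. Averaging over $\pi$ and over the pattern turns (5) into
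$$
0\le\mathbb E\big[(y_{a-1}(v)-y_a(v))\,g(y_a(v))\big]+O(w^{-2}).
$$

**Summing over the layers.** Since $F'=g$, Taylor's theorem and (4) yield
$$
0\le\mathbb E\big[F(y_{a-1}(v))-F(y_a(v))\big]+O(w^{-2}).
$$
For every $v$ we have $F(y_0(v))=0$, and so
$$
\sum_{a=1}^L(L+1-a)\big(F(y_{a-1}(v))-F(y_a(v))\big)=-\sum_{a=1}^LF(y_a(v)).
$$
It follows that $\frac1W\,\mathbb E\sum_{a=1}^LF(y_a(v))=O(w^{-2})$. Each layer is drawn with probability at most $L/W$, and $F(t)\ge\delta t$. Therefore
$$
\mathbb E\,y_a(v)\le\frac{L}{\delta W}\,\mathbb E\sum_{a=1}^LF(y_a(v))=O(L/w^2)=O(1/u).
$$

**The costs.** Given the pattern, the player in any fixed role uses her second strategy with probability $\mathbb E\,y_a(v)$. Hence $Z=X$ with probability $1-O(1/u)$. Every mixed equilibrium thus costs at least $c_0-O(1/u)$.

Now let all unpinned players use their second strategies. Then $Z=Y$ unless $a<w$, which has probability at most $wL/W\le2/u$. The optimum thus costs at most $c_1+O(1/u)$. Letting $u\to\infty$ completes the proof. ∎

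### 4.3 Price of Anarchy

Here one bad equilibrium suffices, and the construction is much simpler.

**Theorem 8.** *Let $\theta$ be a symmetrization of $\psi$ on $\mathcal D$. If a mixture over $\mathcal D$ has $c_0>0$ and $g_\theta(0)\ge0$, then $\mathrm{PoA}(\psi,\mathcal C)\ge c_0/c_1$.*

*Proof.* We may assume that the mixture is a rational probability distribution with $c_1>0$ and $g_\theta(0)>0$. Apply Lemma 6 with $\eta<g_\theta(0)/k$ and large $M$, and identify $V$ with $[M]$ in increasing order. Independently draw a pattern from the mixture, a uniform permutation $\pi$ and a uniform $a\in\{0,\dots,M-k\}$. Set $\sigma(j)=a+\pi(j)$, and pin all players outside $\{k,\dots,M-k+1\}$.

Let all players use their first strategies, which costs $c_0$. For an unpinned player $p$ and each pair $(\pi,j)$, exactly one value of $a$ gives $\sigma(j)=p$. By (3), switching raises her cost by at least
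$$
\frac{g_\theta(0)-k\eta}{M-k+1}>0.
$$
This strategy vector is therefore a pure Nash equilibrium.

At most $2k$ values of $a$ involve a pinned player. If all unpinned players switch, the social cost is thus at most $c_1+O(1/M)$. Let $M\to\infty$. ∎

## 5 Cost Sharing with Stability

We can now answer the first question of the introduction.

**Theorem 9.** *For every symmetric class $\mathcal C$ and every stable protocol $\psi$ for $\mathcal C$,*
$$
\mathrm{PoS}(\psi,\mathcal C)\ge\mathrm{PoS}(\phi,\mathcal C)=\alpha(\mathcal C)\qquad\text{and}\qquad\mathrm{PoA}(\psi,\mathcal C)\ge\mathrm{PoA}(\phi,\mathcal C)=\beta(\mathcal C).
$$
*The values for $\phi$ do not change if the price of stability is restricted to pure equilibria, or if the price of anarchy is extended to coarse correlated equilibria.*

*Proof.* By Lemma 6, $\phi$ is a symmetrization of $\psi$ on every finite $\mathcal D$. Theorems 7 and 8 give $\mathrm{PoS}(\psi,\mathcal C)\ge\alpha(\mathcal C)$ and $\mathrm{PoA}(\psi,\mathcal C)\ge\beta(\mathcal C)$. This applies in particular to $\psi=\phi$, for which Lemmas 4 and 5 give the reverse inequalities. ∎

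No other stable protocol has this property, so efficiency singles out the Shapley value among stable protocols.

**Proposition 10.** *Let $\psi\ne\phi$ be a stable protocol for the class of all cost functions. Then there is a symmetric class $\mathcal C$ with $\mathrm{PoS}(\psi,\mathcal C)>\mathrm{PoS}(\phi,\mathcal C)$.*

*Proof.* Let $\mathcal C$ consist of the positive multiples of the functions $U_T(S)=\mathbf 1[T\subseteq S]$ with $|T|\in\{1,2\}$. They satisfy $C/2\le\Phi_C\le C$. A minimizer of $\Phi$ therefore shows that $\mathrm{PoS}(\phi,\mathcal C)\le2$.

If $q_i(\{i,j\})=1/2$ for all $i\neq j$ in Proposition 2, then all players lie in one block and have equal weights, which gives the Shapley shares. Since $\psi\ne\phi$, there are thus $n$, players $i\ne j$ and a number $b$ with $q_i(\{i,j\})<b<1/2$.

Let $j$ be forced to use a resource with cost $U_{\{i,j\}}$. Let $i$ choose between this resource and one with cost $b\,U_{\{i\}}$, and let all other players use nothing. The unique equilibrium costs $1$, and the optimum costs $b<1/2$. ∎

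## 6 Cost Sharing without Stability

We turn to the second question. From now on, the competing protocol need not be stable.

### 6.1 Anonymous and Submodular Costs

**Theorem 11.** *Let $\mathcal C$ be a symmetric class of anonymous cost functions. Then every protocol $\psi$ satisfies $\mathrm{PoS}(\psi,\mathcal C)\ge\mathrm{PoS}(\phi,\mathcal C)$ and $\mathrm{PoA}(\psi,\mathcal C)\ge\mathrm{PoA}(\phi,\mathcal C)$.*

*Proof.* By Lemma 6, $\phi$ is again a symmetrization of $\psi$ on every finite $\mathcal D$. The proof of Theorem 9 applies. ∎

For anonymous costs, Shapley games are ordinary congestion games. The known lower bounds for a class of congestion games thus hold for every uniform way of dividing the total latency on a resource. For affine latencies, for example, no protocol has a price of anarchy below $5/2$ or a price of stability below $1+1/\sqrt3$, the values for equal sharing [2, 6].

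For non-anonymous costs, a symmetrization can differ from $\phi$. We therefore look for mixtures whose function $F_\theta$ is determined by budget-balance alone. Let $S_s$ denote the random subset that contains each element of $S$ independently with probability $s$. The next lemma is a variant of Owen's diagonal formula [19].

**Lemma 12.** *Let $C\in\mathcal D$, $S\subseteq[k]$ and $f(s)=\mathbb E\,C(S_s)$. For all $x,y\in[0,1]$, there is a mixture with $c_0=f(x)$ and $c_1=f(y)$ such that, for every table $\theta$,*
$$
F_\theta(t)=\int_x^{(1-t)x+ty}\frac{f(s)}s\,ds.
$$
*Moreover, $\mathbb E\,\Phi_C(S_y)=\int_0^y\frac{f(s)}s\,ds$.*

*Proof.* The function $f$ is a polynomial with $f(0)=0$, so $f(s)/s$ is a polynomial. Draw independent uniform numbers $\omega_j\in(0,1)$ for $j\in S$. Put $X=\{j\in S:\omega_j\le x\}$ and $Y=\{j\in S:\omega_j\le y\}$. The mixture is the distribution of $(C,X,Y)$, and its costs are as claimed.

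Averaged over the mixture, $Z_t$ is distributed as $S_s$ with $s=(1-t)x+ty$. For $j\in S$, the sign $s_j$ has mean $y-x$ and is independent of $Z_t+j$. Hence
$$
g_\theta(t)=(y-x)\sum_{j\in S}\mathbb E\,\theta_j(C,S_s+j).
$$
By budget-balance,
$$
f(s)=\mathbb E\sum_{j\in S_s}\theta_j(C,S_s)=s\sum_{j\in S}\mathbb E\,\theta_j(C,S_s+j).
$$
So $g_\theta(t)=(y-x)f(s)/s$, and integration gives the first formula. The second follows from (2) with $\theta=\phi$, $x=0$ and $t=1$. ∎

**Theorem 13.** *Let $\mathcal C$ be a symmetric class of submodular cost functions. Then every protocol $\psi$ satisfies*
$$
\mathrm{PoS}(\psi,\mathcal C)\ge\mathrm{PoS}(\phi,\mathcal C)=\sup\frac{\Phi_C(S)}{C(S)},\qquad
\mathrm{PoA}(\psi,\mathcal C)\ge\mathrm{PoA}(\phi,\mathcal C)=\sup\frac{\sum_{j\in S}C(\{j\})}{C(S)},
$$
*where the suprema range over all $C$ in $\mathcal C$ and all $S$ with $C(S)>0$.*

*Proof.* Call the two suprema $B$ and $B'$. Fix an order of a set $T$. By submodularity, the marginal cost of an element with respect to its predecessors in $T_t$ is at least its marginal cost with respect to its predecessors in $T$. Summing gives $\mathbb E\,C(T_t)\ge tC(T)$, and hence $f(ts)\ge tf(s)$. With Lemma 12 we obtain
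$$
\Phi_C(S)\ge C(S)\qquad\text{and}\qquad\int_0^t\frac{f(s)}s\,ds=\int_0^1\frac{f(ts)}s\,ds\ge t\,\Phi_C(S). \tag{7}
$$

We first bound the Shapley protocol. If $F_\phi(1)\ge0$, then (2) and $C\le\Phi_C\le BC$ give $c_0\le Bc_1$. So $\alpha(\mathcal C)\le B$. Submodularity also gives $\phi_j(C,T)\le C(\{j\})$. A pattern of weight $1$ therefore contributes
$$
\sum_{j\in Y}\phi_j(C,X+j)-C(X)\le B'C(Y)-C(X)
$$
to $g_\phi(0)$. So $\beta(\mathcal C)\le B'$.

For the lower bounds, let $C(S)>0$, and let $\theta$ be a symmetrization of $\psi$ on $\{C\}$. By submodularity, some $i\in S$ has $C(\{i\})>0$. For $\gamma>0$, give weight $1$ to $(C,\emptyset,S)$ and weight $\gamma/C(\{i\})$ to $(C,\{i\},\emptyset)$. Then $c_0=\gamma$ and $c_1=C(S)$. The first pattern is the mixture of Lemma 12 for $x=0$ and $y=1$. Thus
$$
F_\theta(t)=\int_0^t\frac{f(s)}s\,ds-\gamma t,\qquad g_\theta(0)=\sum_{j\in S}C(\{j\})-\gamma.
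$$
By (7), Theorem 7 applies with $\gamma=\Phi_C(S)$. Theorem 8 applies with $\gamma=\sum_{j\in S}C(\{j\})$. Both bounds hold in particular for $\psi=\phi$. ∎

### 6.2 Price of Stability

For arbitrary costs, giving up stability gains at most a square root.

**Theorem 14.** *For every symmetric class $\mathcal C$ and every protocol $\psi$,*
$$
\mathrm{PoS}(\phi,\mathcal C)\le16\,\mathrm{PoS}(\psi,\mathcal C)^2.
$$

*Proof.* Take any mixture over a finite set $\mathcal D$ with $c_0>0$ and $F_\phi\ge0$. Let $a$ and $b$ be the minimum and the maximum of $\Phi_C(S)/C(S)$ over all $C\in\mathcal D$ and $S$ with $C(S)>0$. By Lemma 12 and monotonicity, $\Phi_C(S)$ is positive if $C(S)>0$ and zero otherwise. So $a>0$, and $aC\le\Phi_C\le bC$ for all $C\in\mathcal D$.

Now $F_\phi(1)\ge0$ and (2) give $c_0/c_1\le b/a$. By Lemma 4, it suffices to prove $\mathrm{PoS}(\psi,\mathcal C)\ge\frac14\sqrt{b/a}$.

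We combine two mixtures from Lemma 12. In each, we divide the weights and the function $f$ by $C(S)$, so that $f$ is non-decreasing with $f(1)=1$.

For the first mixture, choose $C$ and $S$ that attain $a$. Let $x=1$ and $y=e^{-\gamma}$, where $\gamma=\sqrt{ab}/2$. Then $c_0=1$. Since
$$
a=\int_0^1\frac{f(s)}s\,ds\ge\gamma f(y),
$$
we have $c_1\le a/\gamma$. As $f\le1$ and the logarithm is concave, every table satisfies
$$
F_\theta(t)\ge\ln(1-t+ty)\ge t\ln y=-\gamma t.
$$

For the second mixture, choose $C$ and $S$ that attain $b$. Let $x=e^{-b/2}$ and $y=1$. Then $c_1=1$. The inequality $\Phi_C\le bC$ holds on all subsets of $S$, so
$$
b\,f(x)\ge\frac{\mathbb E\,\Phi_C(S_x)}{C(S)}=b-\int_x^1\frac{f(s)}s\,ds\ge\frac b2.
$$
Hence $f\ge1/2$ on $[x,1]$. Using concavity again, every table satisfies
$$
F_\theta(t)\ge\frac12\ln\frac{(1-t)x+t}{x}\ge\frac t2\ln\frac1x=\frac{bt}4.
$$

Add $4\gamma/b$ times the second mixture to the first. The result has $F_\theta\ge0$ for every table, and
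$$
c_0\ge1,\qquad c_1\le\frac a\gamma+\frac{4\gamma}b=4\sqrt{a/b}.
$$
Theorem 7 gives the claim. ∎

The square cannot be avoided. The *proportional protocol* splits $C(S)$ in proportion to the stand-alone costs $C(\{i\})$ of the users. In the two classes below, $C(S)=0$ whenever all of these vanish, so the protocol is well defined.

**Theorem 15.** *For every integer $\mu\ge10$, there is a symmetric class with the following two properties.*

1. *Under the proportional protocol, every coarse correlated equilibrium of every game costs at most $240\mu$ times the optimum.*
2. *Every stable protocol has price of stability at least $\mu^2/13$.*

*Proof.* Let $\epsilon=1/\mu$. Let $\ell_0$ and $\ell_1$ be the piecewise linear functions on $[0,1]$ that interpolate the points
$$
\begin{aligned}
\ell_0:&\quad(0,1),\ (1-4\epsilon,1),\ (1-3\epsilon,\mu),\ (1-\epsilon^2,\mu),\ (1,\mu^2),\\
\ell_1:&\quad(0,1),\ (1-4\epsilon,1),\ (1-3\epsilon,\mu),\ (1-2\epsilon,\mu),\ (1-\epsilon,11\mu^2),\ (1,11\mu^2).
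\end{aligned}
$$
Both are non-decreasing, and $1\le\ell_0\le\ell_1$. Choose a multiple $K$ of $\mu^2$ so large that $\ell_e(x+1/K)\le(1+\epsilon/2)\ell_e(x)$ for $e\in\{0,1\}$ and all $x\le1-1/K$.

There are $K$ *ordinary* roles and one *catalyst*. Suppose that $S$ contains $xK$ ordinary roles, and let $e\in\{0,1\}$ indicate whether it contains the catalyst. We set $C(S)=x\,\ell_e(x)$ and take the class generated by $C$.

**The proportional protocol.** The catalyst pays nothing, and each ordinary user pays $\ell_e(x)/K$. Let $X$ have parameters $x$ and $e$, and let $Y$ contain $yK$ ordinary roles. By the choice of $K$,
$$
\sum_{j\in Y}\psi_j(C,X+j)\le(1+\epsilon/2)\,y\,\ell_e(x).
$$
We claim that
$$
y\,\ell_e(x)\le(1-\epsilon)\,x\,\ell_e(x)+110\,y\,\ell_0(y). \tag{8}
$$
This is clear if $y\le(1-\epsilon)x$. It is also clear if $x\le1-4\epsilon$, since then $\ell_e(x)=1$.

In the remaining case, $y\ge x-\epsilon\ge1/2$ and $y-(1-\epsilon)x\le5\epsilon$. If $x\ge1-2\epsilon$, then $\ell_0(y)\ge\mu$, and otherwise $\ell_e(x)\le\mu$. Either way, $\ell_e(x)\le11\mu\,\ell_0(y)$. Hence
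$$
\big(y-(1-\epsilon)x\big)\ell_e(x)\le55\,\ell_0(y)\le110\,y\,\ell_0(y),
$$
which proves (8). Since $C(Y)\ge y\,\ell_0(y)$, we obtain
$$
\sum_{j\in Y}\psi_j(C,X+j)\le(1-\epsilon/2)\,C(X)+120\,C(Y).
$$
We now apply the usual smoothness argument [21]. Summing over the resources shows that every coarse correlated equilibrium satisfies
$$
\mathbb E\,C(P)\le\sum_i\mathbb E\,C_i(\hat P_i,P_{-i})\le(1-\epsilon/2)\,\mathbb E\,C(P)+120\,C(\hat P).
$$
This proves the first property.

**Stable protocols.** Let $X$ consist of all ordinary roles. Let $Y$ consist of the catalyst and $(1-4\epsilon)K$ ordinary roles. Then $C(X)=\mu^2$ and $C(Y)\le1$. We estimate $F_\phi$ for the pattern $(C,X,Y)$ with weight $1$.

The set $Z_t$ misses a binomial number $N$ of ordinary roles, with $\mathbb E\,N=4\epsilon Kt$. Independently, it contains the catalyst with probability $t$. By (1), removing $N$ ordinary roles from $X$ lowers the potential by
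$$
\frac1K\sum_{i=K-N+1}^K\ell_0(i/K)\le\min\Big\{\frac{\mu^2N}K,\ 1+\frac{\mu N}K\Big\}.
$$
The second bound holds because at most $\epsilon^2K$ of the values $\ell_0(i/K)$ exceed $\mu$. The expected loss is thus at most $\min\{4\mu t,\,1+4t\}$.

Adding the catalyst then raises the potential by its Shapley share
$$
\frac1{K-N+1}\sum_{i=0}^{K-N}\frac iK\big(\ell_1(i/K)-\ell_0(i/K)\big).
$$
All terms of the sum are non-negative. At least $\epsilon K-N$ of them have $i/K\ge1-\epsilon$, and each of these is at least $10(1-\epsilon)\mu^2$. Since $(1-\epsilon)K/(K+1)\ge4/5$, the share is at least $8\mu^2(\epsilon-N/K)$. Its expectation is thus at least $\max\{0,\,8\mu(1-4t)\}$. By (2),
$$
F_\phi(t)\ge t\max\{0,\,8\mu(1-4t)\}-\min\{4\mu t,\,1+4t\}.
$$
The right-hand side is non-negative for $t\le1/8$ and at least $-12t$ for $t\ge1/8$.

Finally, add the pattern $(C,\emptyset,\{j\})$ for an ordinary role $j$, with weight $12K$. As $C(\{j\})=1/K$, this adds $12t$ to $F_\phi(t)$ and $12$ to $c_1$. The resulting mixture has $F_\phi\ge0$, $c_0=\mu^2$ and $c_1\le13$. Theorem 9 gives the second property. ∎

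### 6.3 Price of Anarchy

Theorem 14 has no counterpart for the price of anarchy. The same example shows that the second inequality of Theorem 9 needs the supremum over the number of players.

**Proposition 16.** *Let $\mathcal C$ be generated by the function with $C(\{1\})=1$, $C(\{2\})=0$ and $C(\{1,2\})=4$.*

1. *The proportional protocol has price of anarchy at most $4$, while every stable protocol has infinite price of anarchy.*
2. *For every fixed $n\ge2$, some stable protocol has finite price of anarchy on $n$-player games, while the Shapley protocol does not.*

*Proof.* Under the proportional protocol, role $1$ pays everything. Hence $\sum_{j\in Y}\psi_j(C,X+j)\le4\,C(Y)$ for all $X$ and $Y$. Summing over the resources as above gives the bound $4$.

For the Shapley protocol, take players $1,2$ and resources $r_1,r_2$, and let each player choose one resource. Any further players use nothing. Player $i$ has role $1$ on $r_i$ and role $2$ on the other resource. If each player $i$ uses $r_i$, she pays $1$ and would pay $3/2$ after switching. This equilibrium costs $2$, whereas the social cost is $0$ if both players switch. So the price of anarchy is infinite. By Theorem 9, $\mathrm{PoA}(\psi,\mathcal C)=\infty$ for every stable protocol $\psi$.

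Now fix $n$, and charge each user her marginal cost with respect to the users of smaller index. This protocol is stable, since the players can choose best responses in the order $1,\dots,n$. In a pure equilibrium, let $\kappa_i$ be the social cost caused by the first $i$ players alone. Player $i$ pays $\kappa_i-\kappa_{i-1}$, so her strategy minimizes $\kappa_i$ given the earlier ones. We have $C(S\cup T)\le4(C(S)+C(T))$ for all $S$ and $T$. Comparing with $\hat P_i$ therefore gives
$$
\kappa_i\le4\big(\kappa_{i-1}+C(\hat P)\big).
$$
Since $\kappa_0=0$, the equilibrium costs at most $4^{n+1}C(\hat P)$. ∎

## References

[1] V. Bilò. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. *Theory Comput. Syst.*, 2018.

[2] I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, and L. Moscardelli. Tight bounds for selfish and greedy load balancing. *Algorithmica*, 2011.

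[3] R. Chandan, D. Paccagnan, and J. R. Marden. When smoothness is not enough: Toward exact quantification and optimization of the price of anarchy. arXiv:1911.07823.

[4] H.-L. Chen, T. Roughgarden, and G. Valiant. Designing network protocols for good equilibria. *SIAM J. Comput.*, 2010.

[5] G. Christodoulou and M. Gairing. Price of stability in polynomial congestion games. *ACM Trans. Econ. Comput.*, 2016.

[6] G. Christodoulou and E. Koutsoupias. On the price of anarchy and stability of correlated equilibria of linear congestion games. In *Proc. ESA*, 2005.

[7] G. Christodoulou and A. Sgouritsa. Designing networks with good equilibria under uncertainty. arXiv:1503.03392.

[8] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 2013.

[9] U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM J. Comput.*, 2017.

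[10] M. Gairing, K. Kollias, and G. Kotsialou. Tight bounds for cost-sharing in weighted congestion games. In *Proc. ICALP*, 2015.

[11] V. Gkatzelis, K. Kollias, and T. Roughgarden. Optimal cost-sharing in general resource selection games. *Oper. Res.*, 2016.

[12] R. Gopalakrishnan, J. R. Marden, and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Math. Oper. Res.*, 2014. arXiv:1402.3610.

[13] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.

[14] E. Kalai and D. Samet. On weighted Shapley values. *Int. J. Game Theory*, 1987.

[15] M. Klimm and D. Schmand. Sharing non-anonymous costs of multiple resources optimally. In *Proc. CIAC*, 2015. arXiv:1412.4456.

[16] K. Kollias and T. Roughgarden. Restoring pure equilibria to weighted congestion games. *ACM Trans. Econ. Comput.*, 2015.

[17] S. Kudekar, T. J. Richardson, and R. L. Urbanke. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory*, 2011.

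[18] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 1995.

[19] G. Owen. Multilinear extensions of games. *Management Sci.*, 1972.

[20] M. Phillips and J. R. Marden. Design tradeoffs in concave cost-sharing games. *IEEE Trans. Automat. Control*, 2018.

[21] T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM*, 2015.

[22] T. Roughgarden and O. Schrijvers. Network cost-sharing without anonymity. *ACM Trans. Econ. Comput.*, 2016.

[23] P. von Falkenhausen and T. Harks. Optimal cost sharing for resource selection games. *Math. Oper. Res.*, 2013.

[24] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. A simple proof of threshold saturation for coupled scalar recursions. arXiv:1204.5703.
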